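\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\sq}{sq}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dir}{\textnormal{\textsc{Direction}}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Tilt}{\textnormal{\textsc{Tilt}}}

\title{Active Learning Halfspaces with Tsybakov Noise:\\ A Nearly Linear Time Algorithm and a Matching Lower Bound}
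\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels an efficient active learner needs in order to learn $d$-dimensional halfspaces to excess error $\epsilon$, under Tsybakov noise and well-behaved unlabeled distributions. For every noise exponent $\alpha\in(0,1)$, we give an algorithm that uses $\tilde O(d(\frac1\epsilon)^{\frac{2-2\alpha}{\alpha}})$ labels, makes one pass over its data, and needs $\tilde O(d)$ memory and $\tilde O(d)$ time per example. This improves on the $\tilde O(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ labels of \citet{LZ24}, whose result requires $\alpha>\frac13$. Assuming that noisy sparse parities are hard to learn, we prove that our label and unlabeled sample complexities are optimal among all polynomial time learners, jointly in $d$ and $\epsilon$, up to logarithmic factors. So when each example carries one label, the statistical rate $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ cannot be attained efficiently. We also show that this rate can be attained efficiently if the oracle returns independent labels on repeated queries.
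\end{abstract}

\section{Introduction}

An active learner sees unlabeled examples from a distribution $D$ over $\RR^d\times\{-1,+1\}$ and chooses which of their labels to request. It aims to find a classifier $h$ with a small error rate $\err(h):=\PP_D(h(x)\ne y)$. We consider the class of halfspaces $h_w(x):=\sign(\ip wx)$, and assume that the marginal $D_X$ is well-behaved (Definition~\ref{def:wb}). The learner must reach excess error $\err(h)-\min_w\err(h_w)\le\epsilon$ with probability $1-\delta$, and the number of labels it requests is its \emph{label complexity}. The label noise is of the following kind.

\begin{definition}[Tsybakov noise condition, \citealp{Tsy04}]
Let $A>0$ and $\alpha\in(0,1)$. For a unit vector $w^*$, write $\eta(x):=\PP_D(y\ne h_{w^*}(x)\mid x)$. The distribution $D$ satisfies the $(A,\alpha)$-Tsybakov noise condition (TNC) with respect to $w^*$ if $\PP(\frac12-\eta(x)\le t)\le At^{\frac{\alpha}{1-\alpha}}$ for every $t\in[0,\frac12]$.
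\end{definition}

Under TNC, $h_{w^*}$ is the Bayes classifier and $A\ge1$. The limiting case $\alpha=1$ is read as Massart noise, where $\eta(x)$ is bounded away from $\frac12$. Earlier work gives the following guarantees.
\begin{itemize}
\item If computation is free, $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ labels suffice under isotropic log-concave marginals, and this power of $\frac1\epsilon$ is necessary \citep{BL13,WS16}.
\item \citet{DKKTZ20} gave the first polynomial time algorithm. It is passive and uses $(\frac d\epsilon)^{O(1/\alpha)}$ examples.
\item \citet{ZL21} gave an efficient active learner with $\tilde O(d(\frac1\epsilon)^{\frac{2-2\alpha}{2\alpha-1}})$ labels for $\alpha>\frac12$. \citet{LZ24} used nonconvex SGD to obtain $\tilde O(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ for $\alpha>\frac13$. They asked whether an efficient learner can reach $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ for all $\alpha$.
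\end{itemize}

\paragraph{Our contributions.} We improve these bounds and answer this question; see Table~\ref{tab}.
\begin{enumerate}
\item For every $\alpha$, we give a learner that uses $\tilde O(d(\frac1\epsilon)^{\frac{2-2\alpha}{\alpha}})$ labels and $\tilde O(d(\frac1\epsilon)^{\frac{2-\alpha}{\alpha}})$ unlabeled examples (Theorem~\ref{thm:main} and Corollary~\ref{cor:tnc}). At $\alpha=\frac12$, for instance, the label exponent falls from $10$ to $2$. Like SGD, the learner looks at each example once, spends $\tilde O(d)$ time on it, and stores $\tilde O(d)$ numbers. Given a label budget, it does not need to know $A$ or $\alpha$.
\item If noisy sparse parities are hard, then no polynomial time learner, proper or not, improves either sample bound by more than logarithmic factors (Theorem~\ref{thm:lower}). The lower bound includes the factor $d$, and holds at $\epsilon=d^{-c}$ for every $c>0$.
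\item If an example can be relabeled independently, then $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ labels suffice in polynomial time (Theorem~\ref{thm:repeat}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
Work & Label complexity & Range of $\alpha$ & Time\\\hline
\citet{BL13} & $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ & all & not efficient\\
\citet{DKKTZ20} & $(\frac d\epsilon)^{O(1/\alpha)}$ & all & polynomial\\
\citet{ZL21} & $\tilde O(d(\frac1\epsilon)^{\frac{2-2\alpha}{2\alpha-1}})$ & $\alpha>\frac12$ & nearly linear\\
\citet{LZ24} & $\tilde O(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ & $\alpha>\frac13$ & nearly linear\\\hline
Corollary~\ref{cor:tnc} & $\tilde O(d(\frac1\epsilon)^{\frac{2-2\alpha}{\alpha}})$ & all & nearly linear\\
Theorem~\ref{thm:lower} (conditional) & $\tilde\Omega(d(\frac1\epsilon)^{\frac{2-2\alpha}{\alpha}})$ & all & any polynomial\\
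Theorem~\ref{thm:repeat} (with relabeling) & $\tilde O(d(\frac1\epsilon)^{2-2\alpha})$ & all & polynomial
\end{tabular}
\caption{Labels needed for excess error $\epsilon$ under TNC. ``Nearly linear'' means $\tilde O(d)$ time per example drawn.}
\label{tab}
\end{table}

The first two results rest on three ideas.

\paragraph{Key idea 1: Cutting thin slabs out of the band.} Consider a narrow band beside the boundary of the current halfspace. The mean of $yx$ over the band points toward $w^*$, unless most of the label signal lies very close to the boundary of $w^*$. In that case a label-weighted second moment matrix has a small eigenvalue. A corresponding direction gives either a region where the current halfspace is mostly wrong, or a thin slab whose removal halves the sum of the labels. Logarithmically many cuts are enough, and together they remove little of the band. The band can therefore be as wide as the current angle to $w^*$, up to logarithmic factors. The earlier active learners need a polynomially narrower band, in which the noise can be much worse.

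\paragraph{Key idea 2: Well-correlated update directions.} An update vector may have a positive inner product with $w^*$ and yet be almost orthogonal to it, which would force polynomially many updates. We show that when this vector is too long, tilting the weights against it gives a stronger certificate that the current halfspace is wrong. Repeated tilting yields a direction so well correlated with $w^*$ that polylogarithmically many updates suffice. Every estimate can then use fresh examples, and no example has to be stored.

\paragraph{Key idea 3: Hiding a parity behind a dense direction.} For the lower bound, we plant a noisy sparse parity on a part of the distribution of mass about $\epsilon$. TNC forces the other labels to carry information about $w^*$, and a sparse secret would leak from them quickly. We add a dense random component to $w^*$, and choose the noise so that the secret affects those labels only through the phase of a square wave along this component. An adaptive learner needs $\tilde\Omega(d(\frac1\epsilon)^{\frac{2-2\alpha}{\alpha}})$ labels even to detect the wave.

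\section{Related Work}

\paragraph{Statistical complexity under Tsybakov noise.} \citet{HY15} study the minimax label complexity of general classes, and \citet{HWX26} recently determined the passive rate up to constants. Querying in shrinking bands is due to \citet{BBZ07}. The device of adapting to unknown noise by limiting the movement in each epoch is from \citet{RS13} and \citet{WS16}. Denoising a label by repeated queries, which we use in Theorem~\ref{thm:repeat}, goes back to \citet{Kaa06}.

\paragraph{Efficient learning of halfspaces under Tsybakov noise.} \citet{DKTZ20} proposed to improve a halfspace by finding a nonnegative reweighting that certifies its suboptimality. We follow this plan. From \citet{DKKTZ20} we take the perspective projection of a one-sided band. They also use label-weighted second moments, to obtain a warm start under log-concave marginals. Their general result assumes isotropy and density bounds on three-dimensional projections, while we use the two-dimensional conditions of \citet{ZL21} and \citet{LZ24}. Our quantity $\Psi$ below is a weighted form of the proximity function of \citet{ZL21}. Our eigenvector search is a noisy power method \citep{HP14}, and the cuts resemble spectral outlier removal \citep{KLS09}, except that we remove the center of a projection and keep its tails.

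\paragraph{Hardness results.} When $\eta(x)=\frac12$ is allowed, \citet{DKKTZ22} prove a $d^{\Omega(\log(1/\epsilon))}$ statistical query lower bound for learning halfspaces under Gaussian marginals. Under TNC the problem is solvable in polynomial time, and our lower bound concerns the number of labels this takes. Its proof borrows two known tools: the fact that Gaussian smoothing hides periodic structure, as in \citet{BRST21}, and the expansion in elementary symmetric polynomials used in the study of limited independence \citep{GY14}.

\section{Preliminaries}

The learner draws independent examples $(x,y)\sim D$, sees $x$, and may request $y$. Except in Section~\ref{sec:repeat}, each example has a single label. We assume $d\ge2$ and write $\theta(u,v)$ for the angle between two vectors. We let $\unit(v):=v/\|v\|$; if $v=0$, this is an arbitrary unit vector of the subspace under consideration. The time and memory of our algorithms are counted in arithmetic operations and real numbers.

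\begin{definition}[Well-behaved distributions, as in \citealp{LZ24}]\label{def:wb}
$D_X$ is $(2,L,R,U,\beta)$ well-behaved if its projection onto each two-dimensional subspace has a density that is at most $U$ everywhere and at least $L$ on the centered disc of radius $R$, and if $\PP(|\ip wx|\ge t)\le e^{1-t/\beta}$ for all unit vectors $w$ and all $t>0$.
\end{definition}

We treat $L,R,U,\beta$ as constants. Define
\[
g(x):=1-2\eta(x),\qquad F(\tau):=\PP(g(x)<\tau),\qquad \kappa:=\frac{1-\alpha}{\alpha}.
\]
Then $\EE[y\mid x]=g(x)h_{w^*}(x)$, and $\err(h)-\err(h_{w^*})=\EE[g(x)\ind(h(x)\ne h_{w^*}(x))]$. TNC implies $g\ge0$ almost surely and $F(\tau)\le A\tau^{1/\kappa}$ for $\tau\in(0,1]$.

Our algorithm has inputs $\tau\in(0,1]$ and $\epsilon,\delta\in(0,1)$. It sets
\[
\Lambda:=\Big\lceil C_0\ln\frac{4d}{\tau\epsilon\delta}\Big\rceil,\qquad \xi:=\tau\Lambda^{-9},
\]
where $C_0$ is a large constant depending only on $L,R,U,\beta$. In particular, $\Lambda\ge C\ln\frac{d\Lambda}{\tau\epsilon\delta}$ for each constant $C$ that arises below, and we use this without comment. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $e^{-c\Lambda}$, for a constant $c>0$ that does not depend on $C_0$. An intersection of $\poly(\frac{d\Lambda}{\tau\epsilon})$ such events again holds w.h.p., and so has probability at least $1-\delta$. The notation $\tilde O$ hides powers of $\Lambda$. In statements about TNC, $\alpha$ is fixed and these powers may depend on it.

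\section{Algorithm}

Algorithm~\ref{alg:main} runs in epochs, each of which halves an upper bound $\rho$ on the angle to $w^*$. It has three components: an oracle for weighted moments in a band, a search for an update direction, and the updates themselves. The lemmas of this section are proved in Appendix~\ref{app:key}. They assume that $D_X$ is well-behaved, that $g\ge0$, and that $\epsilon\Lambda^{-4}<\rho\le\frac\pi2$.

\begin{algorithm}[t]
\caption{Active learning of halfspaces in one pass}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} signal level $\tau$, accuracy $\epsilon$, failure probability $\delta$
\STATE $w\gets\unit(\sum_i y_ix_i)$, where the sum is over $\lceil d\Lambda^3/\tau^2\rceil$ labeled examples\label{l:init}
\FOR{$\rho=\frac\pi2,\frac\pi4,\ldots$, as long as $\rho>\epsilon\Lambda^{-4}$}
\STATE $w_{\rm old}\gets w$
\STATE Repeat $\Lambda^{19}$ times: $w\gets\unit\big(w+\rho\Lambda^{-9}\,\Dir(w,\rho)\big)$\label{l:update}
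\STATE If $\theta(w,w_{\rm old})>2\rho$, set $w\gets w_{\rm old}$\label{l:guard}
\ENDFOR
\STATE {\bf Return:} $\hat w\gets w$
\end{algorithmic}
\end{algorithm}

\subsection{A label-efficient oracle for weighted moments}

Fix a unit vector $w$ and a radius $\rho$. Define
\[
b:=\rho\Lambda^{-6},\qquad B:=\{x:b\le\ip wx\le2b\},\qquad z:=\frac{b}{\ip wx}\big(x-\ip wx w\big)\quad\text{for }x\in B.
\]
Thus $z\in w^\perp$, and for $u\perp w$ the number $\ip uz$ is $\ip ux$ times a factor in $[\frac12,1]$. Write $\EE_B[f]:=\frac1b\EE[\ind(x\in B)f]$. A \emph{weight} is a function $V:B\to[0,1]$. Its moments are
\[
M(V):=\EE_B[Vy],\qquad G(V):=\EE_B[Vyz],\qquad H(V):=\EE_B[Vyzz^\top],
\]
where $H(V)$ is regarded as an operator on $w^\perp$.

The oracle draws $N:=\lceil d\Lambda^4/(b\xi^2)\rceil$ fresh examples and queries those that lie in $B$. It returns the empirical versions $\hat M(V)$ and $\hat G(V)$, which are running sums divided by $Nb$. \emph{Each occurrence of $\hat M$ or $\hat G$ in the pseudocode is a new call.}

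\begin{lemma}\label{lem:oracle}
Fix a weight $V$ and a unit vector $e\perp w$. W.h.p., the oracle queries $O(d\Lambda^{23}/\tau^2)$ labels, and
\[
|\hat M(V)-M(V)|\le\xi,\qquad\|\hat G(V)-G(V)\|\le\xi,\qquad|\ip e{\hat G(V)-G(V)}|\le\xi/\sqrt d.
\]
\end{lemma}

To relate the moments to $w^*$, suppose that $\phi:=\theta(w,w^*)\in(0,\frac\pi2)$. Write $w^*=w\cos\phi+v^*\sin\phi$ with a unit vector $v^*\perp w$, and put $\gamma:=b\cot\phi$. On $B$ we have $h_{w^*}(x)=\sign(\ip{v^*}z+\gamma)$. Hence every weight $V$ satisfies
\begin{equation}\label{eq:id}
\ip{v^*}{G(V)}=\Psi(V)-\gamma M(V),\qquad\text{where }\Psi(V):=\EE_B\big[Vg\,|\ip{v^*}z+\gamma|\big]\ge0.
\end{equation}
So $G(V)$ points toward $w^*$ if $M(V)$ is negative, or if $\Psi(V)$ is large compared with $M(V)$.

\subsection{Finding an update direction (Algorithms~\ref{alg:dir} and~\ref{alg:test})}

For a unit vector $u\perp w$, let $\pi_u$ be $\ip uz/\Lambda$ clipped to $[-1,1]$. Define the weights
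\[
V^u:=V\cdot\frac{1-\pi_u}{2},\qquad\cut_u:=\min(1,\Lambda^6\pi_u^2),\qquad\far_u:=\max(0,\pi_u^2-\Lambda^{-6}).
\]
The weight $\cut_u$ equals $1$ outside the slab $|\ip uz|<\Lambda^{-2}$. We write $\Tilt(V)$ for $V^u$ with $u=\unit(\hat G(V))$.

Procedure \Dir{} maintains a product $W$ of cuts. It runs a power method for the smallest eigenvalue of $H(W)$, and at each iterate it tries to halve $M(W)$ with a further cut. If it meets a weight with a clearly negative value of $M$, then \Test{} strengthens that weight by tilting and ends the search.

\begin{algorithm}[t]
\caption{$\Dir(w,\rho)$}\label{alg:dir}
\begin{algorithmic}[1]
\STATE $W\gets1$
\STATE $m\gets\max(\hat M(W),\tau)$\quad(a new \emph{round} starts here)\label{l:round}
\STATE $\Test(\Tilt(W))$\label{l:first}
\STATE If $m=\tau$, {\bf return} $\unit(\hat G(W))$\label{l:small}
\FOR{$\Lambda$ trials}
\STATE Draw $u$ uniformly from the unit sphere of $w^\perp$
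\FOR{$\Lambda^{14}$ steps}
\STATE $\Test(W\cdot\far_u)$; \ $\Test(\Tilt(W^u))$\label{l:tests}
\STATE If $\hat M(W\cdot\cut_u)\le m/2$, set $W\gets W\cdot\cut_u$ and go to line~\ref{l:round}\label{l:cut}
\STATE $\Delta\gets\Lambda(\hat G(W)-2\hat G(W^u))$; \ $u\gets\unit(u-\Lambda^{-9}\Delta/m)$\label{l:power}
\ENDFOR
\ENDFOR
\STATE {\bf Return} $\unit(\hat G(W))$\label{l:last}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Test(V)$, with access to the current $W$ and $m$}\label{alg:test}
\begin{algorithmic}[1]
\STATE If $\hat M(V)>-\Lambda^{-7}m$, the test \emph{passes} and \Dir{} resumes. Otherwise it \emph{fails}, and we continue.
\STATE $V'\gets\Tilt(V)$
\WHILE{$\hat M(V')\le2\hat M(V)$}
\STATE $V\gets V'$; \ $V'\gets\Tilt(V)$
\ENDWHILE
\STATE End \Dir{} with output $\unit\big(\hat G(V)+\frac14\Lambda^{-7}\hat G(W)\big)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dir}
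W.h.p., $\Dir(w,\rho)$ makes $O(\Lambda^{16})$ oracle calls, each on a weight described by $O(\Lambda)$ vectors, and returns a unit vector $v\perp w$. If in addition $\frac\rho4\le\phi\le\rho$, $\phi<\frac\pi2$ and $F(\tau)\le\rho\Lambda^{-7}$, then w.h.p.
\[
\ip v{v^*}\ge\Lambda^{-8}\cos\phi.
\]
\end{lemma}

\subsection{Halving the angle (line~\ref{l:update} of Algorithm~\ref{alg:main})}

By Lemma~\ref{lem:dir}, an update increases $\cos\phi$ by a multiplicative factor. A very weak initial correlation with $w^*$ therefore costs only a logarithmic factor in the number of updates.

\begin{lemma}\label{lem:epoch}
W.h.p., every epoch whose radius satisfies $\rho\ge\Lambda^7F(\tau)$ ends with $\theta(w,w^*)\le\rho/2$.
\end{lemma}

\section{Performance Guarantees}

\subsection{The upper bound}

Our guarantee needs only that the Bayes classifier is a halfspace.

\begin{theorem}\label{thm:main}
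Suppose that $D_X$ is well-behaved and that $\eta(x)\le\frac12$ almost surely. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\theta(\hat w,w^*)\le\epsilon\Lambda^{-3}+\Lambda^8F(\tau),\qquad
\err(h_{\hat w})-\err(h_{w^*})\le\PP(h_{\hat w}\ne h_{w^*})\le\epsilon+\Lambda^{10}F(\tau).
\]
On the same event, the algorithm queries $\tilde O(d/\tau^2)$ labels during one pass over $\tilde O(d/(\epsilon\tau^2))$ examples, with $O(d\Lambda)$ memory and $O(d\Lambda)$ time per example.
\end{theorem}

\begin{proof}
Let $\rho_*$ be the first term of the sequence $\frac\pi2,\frac\pi4,\ldots$ that is at most $\max(\epsilon\Lambda^{-4},\Lambda^7F(\tau))$. We claim that $\theta(\hat w,w^*)\le5\rho_*$. This is trivial if $\rho_*=\frac\pi2$. Otherwise, by Lemma~\ref{lem:epoch}, the epoch of radius $2\rho_*$ ends at angle at most $\rho_*$. By line~\ref{l:guard}, the later epochs together rotate $w$ by at most $2\rho_*(1+\frac12+\cdots)=4\rho_*$. This proves the claim, and with it the angle bound.

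Lemma~26 of \citet{ZL21} states that, for well-behaved $D_X$ and $t\in(0,1)$,
\[
\PP(h_u\ne h_v)\le4U\beta^2\ln^2(6/t)\,\theta(u,v)+t.
\]
For $t=\epsilon/2$ the right side is at most $\Lambda^2\theta(u,v)+\epsilon/2$, which gives the error bound.

There are at most $\Lambda$ epochs, so by Lemma~\ref{lem:dir} there are $O(\Lambda^{36})$ oracle calls. Each call queries $O(d\Lambda^{23}/\tau^2)$ labels. It draws $N=\tilde O(d/(\epsilon\tau^2))$ examples, because $b\ge\epsilon\Lambda^{-10}$. The algorithm keeps $O(\Lambda)$ vectors, and evaluating a weight on an example takes $O(\Lambda)$ inner products.
\end{proof}

\begin{corollary}\label{cor:tnc}
Suppose that $D_X$ is well-behaved and $D$ satisfies $(A,\alpha)$-TNC, for any $\alpha\in(0,1)$. With suitable inputs, Algorithm~\ref{alg:main} reaches excess error $\epsilon$ with probability $1-\delta$, using
\[
\tilde O\Big(d\big(\tfrac A\epsilon\big)^{\frac{2-2\alpha}\alpha}\Big)\text{ labels},\qquad
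\tilde O\Big(\tfrac d\epsilon\big(\tfrac A\epsilon\big)^{\frac{2-2\alpha}\alpha}\Big)\text{ examples},\qquad
\tilde O\Big(\tfrac{d^2}\epsilon\big(\tfrac A\epsilon\big)^{\frac{2-2\alpha}\alpha}\Big)\text{ time},
\]
and $\tilde O(d)$ memory.
\end{corollary}

\begin{proof}
Use accuracy $\epsilon/2$, and let $\tau\le1$ be the largest power of $\frac12$ with $A\Lambda^{10}\tau^{1/\kappa}\le\epsilon/2$. By Theorem~\ref{thm:main}, the excess error is at most $\epsilon$. Since $\Lambda$ is nonincreasing in $\tau$, maximality gives $1/\tau\le2(2A\Lambda^{10}/\epsilon)^\kappa$. This also implies $\Lambda=O(\ln\frac{Ad}{\epsilon\delta})$ for fixed $\alpha$.
\end{proof}

The exponent $\frac{2-2\alpha}\alpha$ is strictly smaller than those of \citet{ZL21} and \citet{LZ24} wherever they apply. Under Massart noise with $\eta(x)\le\eta_0$, the choice $\tau=1-2\eta_0$ recovers the $\tilde O(d/(1-2\eta_0)^2)$ bound of \citet{ZL21}. One may also choose $\tau$ from a label budget, without reference to $A$ or $\alpha$.

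\subsection{A matching lower bound for efficient learners}\label{sec:lower}

In the $(k,\nu)$-noisy parity problem, $S\subseteq\{1,\ldots,n\}$ is an unknown set of size $k$. An algorithm must find $S$ from independent examples $(\sigma,y')$, where $\sigma$ is uniform on $\{\pm1\}^n$ and $y'$ is a sign with $\EE[y'\mid\sigma]=\nu\prod_{i\in S}\sigma_i$.

\begin{assumption}\label{as}
For every $C$ there are constants $k$ and $\nu\in(0,1)$ such that no randomized $O(n^C)$ time algorithm solves the $(k,\nu)$-noisy parity problem with probability at least $\frac12$ for all large $n$ and all $S$.
\end{assumption}

The algorithm of \citet{Val15} takes time about $n^{0.8k}$, and learning juntas under the uniform distribution reduces to this problem \citep{FGKP09}. Assumption~\ref{as} asks only that the exponent be unbounded. We call a learner \emph{efficient} if it runs in time $\poly(d,\frac1\epsilon)$ and outputs a classifier, of any form, that can be evaluated in such time. The polynomial may depend on $\alpha$.

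\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as}, there are absolute constants $L,R,U,\beta$ for which the following holds. Fix $\alpha\in(0,1)$ and $c>0$, and set
\[
A=2^{\frac\alpha{1-\alpha}},\qquad\epsilon=d^{-c},\qquad Q=d\,\big(\tfrac1\epsilon\big)^{\frac{2-2\alpha}\alpha}(\ln d)^{-14/\alpha}.
\]
Consider an efficient learner that queries at most $Q$ labels, or one that draws at most $Q/\epsilon$ examples. For infinitely many $d$, there is a distribution with $(A,\alpha)$-TNC and a $(2,L,R,U,\beta)$ well-behaved marginal on which the learner has excess error greater than $\epsilon$ with probability more than $\frac13$.
\end{theorem}

Taking $c$ large shows that no efficient learner has label complexity $\poly(d)(\frac1\epsilon)^a$ for any $a<\frac{2-2\alpha}\alpha$. This includes $a=2-2\alpha$.

\paragraph{The hard distributions.} Apart from $g$ and $\kappa$, the notation here is independent of the previous sections. We fix $\alpha,c,k,\nu$ and let $n\to\infty$. A quantity is \emph{negligible} if it is smaller than every inverse polynomial in $n$. Put
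\[
d=2n+1,\qquad\ell=\ln n,\qquad\omega=\epsilon\ell^5,\qquad\lambda=32(2\epsilon\ell^7)^\kappa,\qquad\sq(t)=\sign(\sin\pi t).
\]
Write $x=(x_0,u,z)\in\RR\times\RR^n\times\RR^n$. Given $S$ and $r\in\RR^n$, define
\[
s(x)=\frac{x_0}\omega+\frac\ell{\sqrt n}\ip rz,\qquad f(x)=s(x)-\frac1{8k}\sum_{i\in S}u_i.
\]
The target halfspace is $h^*=\sign f$. The distribution is $D_{S,r}=(1-\epsilon\ell)D_0+\epsilon\ell D_1$, with the following components.
\begin{itemize}
\item Under $D_0$, the pair $(x_0,u)$ is uniform on $[-1,1]^{n+1}$, and independently $z\sim N(0,I)$. If $|x_0|>\omega\ell^2$, then $y=h^*(x)$. Otherwise we call the example \emph{weak}. For a weak example, draw $Y\sim N(\lambda s(x),1)$ and, independently, a sign $Z$ with mean $\frac\lambda4\sq(f(x))$. A fair coin decides whether $y=\sign Y$ or $y=Z$.
\item Under $D_1$, draw independent $\zeta_1,\ldots,\zeta_n$, each equal to $1$ with probability $\frac14$ and to $-\frac13$ otherwise. Let $x$ be $(\omega\frac{k-2/3}{8k},\zeta,0)$ plus independent centered Gaussian noise $x'$ with covariance $\ell^{-4}\mathrm{diag}(\omega^2,1,\ldots,1)$. Call the example \emph{exceptional} if $|f(x')|\ge\frac1{12k}$ or $|x_0|>\omega\ell^2$, and in that case let $y=h^*(x)$. Otherwise let $y$ be a sign with
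\begin{equation}\label{eq:parity}
\EE[y\mid\zeta,x']=\frac\nu4-\frac\nu2\prod_{i\in S}\zeta_i.
\end{equation}
\end{itemize}
The law $\PP_1$ of $(\zeta,x)$ under $D_1$ depends on neither $S$ nor $r$. Let $\chi_S(\zeta)=-1$ if $\zeta_i=1$ for all $i\in S$, and $\chi_S(\zeta)=1$ otherwise.

\begin{lemma}\label{lem:valid}
Suppose that $\|r\|^2\le2n$ and $n$ is large. Then $D_{S,r}$ satisfies $(2^{1/\kappa},\alpha)$-TNC with respect to $h^*$, and its marginal is well-behaved with absolute constants. An example of $D_1$ is exceptional with negligible probability. Every classifier $h$ with excess error at most $\epsilon$ satisfies
\begin{equation}\label{eq:decode}
\PP_1\big(h(x)\ne\chi_S(\zeta)\big)\le\frac7{\nu\ell}.
\end{equation}
\end{lemma}

Weak labels depend on $S$ only through the signs $Z$. The next lemma shows that these signs look unbiased, even to a computationally unbounded learner. Put $q=\lfloor n/(\lambda^2\ell^4)\rfloor$ and $p=\lceil n/\ell^2\rceil$.

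\begin{lemma}\label{lem:hide}
Fix reals $c_i,c_i'$ and vectors $a_i\in\RR^n$ for $1\le i\le K$. Suppose that the Gram matrix of any at most $q$ of the vectors is $\preceq I/(2\lambda^2)$, and that of any at most $p$ of them is $\succeq\ell^2I/4$. Let $r\sim N(0,I)$ be hidden. An algorithm adaptively picks $q$ distinct indices. On picking $i$, it sees $Y_i\sim N(\lambda(c_i+\ip{a_i}r),1)$ and a sign $Z_i$, all independent given $r$. In one experiment $Z_i$ has mean $\frac\lambda4\sq(c_i'+\ip{a_i}r)$, and in another it has mean $0$. For large $n$, the total variation distance between the algorithm's views in the two experiments is at most
\[
(1+e^{-\ell^2/2})^q-1+2^{-p}e^{q\lambda^2/8}=o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a learner as in the theorem succeeds with probability at least $\frac23$ on all such distributions, for all large $d$. Take any $k,\nu,S$. Draw $r\sim N(0,I)$, and run the learner in three experiments.
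\begin{enumerate}
\item The examples come from $D_{S,r}$.
\item As in 1, but all examples of $D_1$ are labeled by \eqref{eq:parity}, and the examples of $D_0$ that are not weak are labeled $\sign x_0$.
\item As in 2, but every $Z$ is unbiased.
\end{enumerate}
We have $\|r\|^2\le2n$ with probability $1-o(1)$. So by Lemma~\ref{lem:valid}, the output in experiment 1 satisfies \eqref{eq:decode} with probability at least $\frac23-o(1)$. The event \eqref{eq:decode} does not involve $r$.

\emph{From 1 to 2.} Suppose $\|r\|^2\le2n$. Under $D_0$, the quantity $f(x)-x_0/\omega$ is a centered Gaussian of variance at most $2\ell^2$, plus a term of size at most $\frac18$. Its size exceeds $\ell^2$ with negligible probability. Exceptional examples also have negligible probability, and the learner draws polynomially many examples. The two experiments can therefore be coupled to agree with probability $1-o(1)$.

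\emph{From 2 to 3.} Since $14/\alpha=14+14\kappa$, we have $Q\ell^7=O(q\ell^{-3})$. An example is weak with probability at most $\omega\ell^2=\epsilon\ell^7$. Under either restriction on the learner, it thus queries at most $q$ weak examples with probability $1-o(1)$; for the second restriction this is Markov's inequality. We stop it if it tries to query more.

Condition on everything except $r$ and the pairs $(Y_i,Z_i)$ of the weak examples. In experiments 2 and 3, the conditioned variables are independent of $r$. Reveal both $Y_i$ and $Z_i$ when a weak example is queried. After padding with extra weak examples and queries, this is the setting of Lemma~\ref{lem:hide}, with $a_i=\ell z_i/\sqrt n$ and $\max(q,n)\le K\le\poly(n)$.

It remains to check the Gram conditions. With probability at least $1-2e^{-t^2/2}$, a $j\times n$ standard Gaussian matrix has largest singular value at most $\sqrt n+\sqrt j+t$ and, if $j\le n$, smallest singular value at least $\sqrt n-\sqrt j-t$ \citep{DS01}. Take $t=2\sqrt{j\ln K}$ and a union bound over the at most $K^j$ subsets of size $j$, for $j\in\{p,q\}$. With probability $1-o(1)$, all Gram matrices of size $p$ are $\succeq(1-o(1))\ell^2I$, and all those of size $q$ have norm $O(\ell^2+\ell^3q/n)=o(\lambda^{-2})$. Principal submatrices inherit these bounds. By Lemma~\ref{lem:hide}, \eqref{eq:decode} holds in experiment 3 with probability at least $\frac23-o(1)$.

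\emph{Simulating experiment 3.} We choose $r$ ourselves. The examples of $D_0$ can then be generated without knowing $S$. To generate an example of $D_1$, take a parity example $(\sigma,y')$. Independently for each $i$ with $\sigma_i=1$, set $\zeta_i=1$ with probability $\frac12$. Set all other $\zeta_i$ to $-\frac13$. Then $\zeta$ has the required law and $\EE[\sigma_i\mid\zeta_i]=\zeta_i$, so $\EE[y'\mid\zeta]=\nu\prod_{i\in S}\zeta_i$. With probability $\frac12$ let $y=-y'$, and otherwise let $y$ be a fresh sign with mean $\nu/2$. This gives \eqref{eq:parity}. The learner reads polynomially many bits of the real coordinates, and these bits can be sampled in polynomial time with negligible error.

\emph{Recovering $S$.} If $h$ satisfies \eqref{eq:decode}, then $\PP_1(h(x)=-1,\ \zeta_i\ne1)$ is $o(1)$ for $i\in S$, and at least $\frac34\cdot4^{-k}-o(1)$ for $i\notin S$. Estimate these $n$ probabilities from $n$ fresh draws of $\PP_1$, and output the $k$ indices with the smallest estimates. By Hoeffding's inequality, the output is $S$ with overall probability at least $\frac23-o(1)$. The running time is $O(n^C)$, where $C$ does not depend on $k$ or $\nu$. This contradicts Assumption~\ref{as}.
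\end{proof}

\subsection{The statistical rate with independent relabeling}\label{sec:repeat}

The reduction above can produce only one label per example. The next result shows that the lower bound needs this restriction.

\begin{theorem}\label{thm:repeat}
Suppose that $D_X$ is well-behaved, that $D$ satisfies $(A,\alpha)$-TNC, and that each query on a drawn example $x$ returns an independent label from $D_{Y\mid X=x}$. Then a polynomial time algorithm finds a halfspace with excess error at most $\epsilon$, with probability $1-\delta$, using $\tilde O(d(A/\epsilon)^{2-2\alpha})$ queries, repetitions included.
\end{theorem}

\begin{proof}
Let $\tau=2^{-J}$ be the largest power of $\frac12$ that is at most $(\epsilon/(2A))^{1-\alpha}$. Then $\tau F(\tau)\le A\tau^{1/(1-\alpha)}\le\epsilon/2$. By Theorem~\ref{thm:main}, $\tilde O(d/\tau^2)$ labels give, w.h.p., a unit vector $w_0$ with $\theta(w_0,w^*)\le\rho:=\Lambda^8\epsilon/\tau$.

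For each $j=0,\ldots,J$, draw a batch of $N_j=\lceil d\Lambda^22^{-j}/\epsilon\rceil$ examples. If $|\ip{w_0}x|>\rho\Lambda$, keep $x$ with the label $h_{w_0}(x)$. Otherwise query it $\Lambda4^j$ times. Keep it with the sign of the average label if that average has size at least $2^{-j-1}$, and discard it if not. W.h.p., all these examples satisfy $|\ip{w_0-w^*}x|\le\rho\Lambda$, and by Hoeffding's inequality each average differs from its mean by less than $2^{-j-1}$. Then every kept label agrees with $h_{w^*}$, and every example of batch $j$ with $g(x)\ge2^{-j}$ is kept. Use linear programming to find a halfspace $h$ consistent with all kept examples.

The sets $\{h_w\ne h_{w^*},\ g\ge2^{-j}\}$ form a class of VC dimension at most $d$. By the $\epsilon$-net theorem \citep{BEHW89}, with probability $1-e^{-t}$, each such set that contains no example of batch $j$ has probability $O((d\ln(2N_j)+t)/N_j)$. So w.h.p., $\PP(h\ne h_{w^*},\,g\ge2^{-j})\le d\Lambda/(4N_j)\le2^j\epsilon/(4\Lambda)$ for all $j$. Splitting by the value of $g$ and using $J+1\le\Lambda$, the excess error is at most
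\[
\tau F(\tau)+\sum_{j=0}^J2^{1-j}\cdot\frac{2^j\epsilon}{4\Lambda}\le\epsilon.
\]
By Lemma~\ref{lem:aux} and a Chernoff bound, w.h.p.\ at most $2N_j\min(1,2\rho\Lambda^2)+\Lambda$ examples of batch $j$ are queried. They cost $\tilde O(d2^j/\tau+4^j)=\tilde O(d/\tau^2)$ queries.
\end{proof}

\section{Conclusions and open problems}

With one label per example, and under Assumption~\ref{as}, the label complexity of efficient active learning of halfspaces with Tsybakov noise is $\tilde\Theta(d(\frac1\epsilon)^{\frac{2-2\alpha}\alpha})$ whenever $\epsilon$ is an inverse power of $d$. A one-pass algorithm attains this bound in nearly linear time. Independent relabeling lowers the exponent to $2-2\alpha$.

The powers of the logarithms in our bounds are large, and we have not optimized them; a practical algorithm with these guarantees remains to be found. Our hard marginal is well-behaved but not log-concave, and we leave open whether Theorem~\ref{thm:lower}, with its factor $d$, holds for the standard Gaussian.

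\appendix

\section{Key lemmas}\label{app:key}

\subsection{Lemmas for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
By Lemma~\ref{lem:aux}, $\PP(B)\le b\Lambda$. A Chernoff bound shows that w.h.p.\ at most $2Nb\Lambda=O(d\Lambda^{23}/\tau^2)$ examples lie in $B$.

The number $\ip e{\hat G(V)}$ is an average of $N$ independent copies of $b^{-1}\ind(x\in B)Vy\ip ez$. Multiply each copy by $\ind(|\ip ez|\le\Lambda)$. W.h.p.\ this changes none of them, and by Lemma~\ref{lem:aux} it changes their mean by at most $\xi/(2d)$. The truncated variable is bounded by $\Lambda/b$ and has second moment at most $\Lambda^3/b$. By Bernstein's inequality, its average deviates from its mean by more than $\xi/(2\sqrt d)$ with probability at most
\[
2\exp\Big(-\frac{Nb\xi^2}{16d\Lambda^3}\Big)\le2e^{-\Lambda/16}.
\]
This proves the third bound. Applying it to an orthonormal basis of $w^\perp$ gives the second. The first follows in the same way, with $1$ in place of $\ip ez$.
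\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
In each round, let $e$ be a unit eigenvector for the smallest eigenvalue of $H(W)$. It is determined when the round starts. We assume that the conclusions of Lemma~\ref{lem:oracle} hold in every call, with this $e$. We also assume that in each round, one of the $\Lambda$ random starting vectors (imagined as drawn at the start of the round) has $|\ip eu|\ge1/(4\sqrt d)$. A single starting vector has this property with probability at least $\frac12$. Step 1 bounds the numbers of calls and rounds made while these assumptions hold, so by a union bound they hold throughout w.h.p. Note that $\xi\le\Lambda^{-9}m$ and $M(W)\le m+\xi\le2m$ in every round.

\emph{Step 1: termination.} Every weight has $|M(V)|\le\EE_B[1]\le\Lambda$, so $m\le2\Lambda$ at the start. After a cut, the new value of $m$ is at most $\max(\tau,m/2+2\xi)\le\max(\tau,0.6m)$. A round with $m=\tau$ is the last one. Hence there are at most $\Lambda$ rounds.

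If a test fails on a weight $V_0$, then $M(V_0)\le-0.9\Lambda^{-7}m$. Each iteration of its while loop has $M(V')\le2M(V)+3\xi\le1.5M(V)<0$. Hence there are at most $\Lambda$ iterations. This proves the first assertion of the lemma.

From now on we assume the additional hypotheses. Since $\sin\phi\le\rho$ and $\cot\phi\le1/\phi\le4/\rho$,
\begin{equation}\label{eq:gamma}
\Lambda^{-6}\cos\phi\le\gamma\le4\Lambda^{-6}.
\end{equation}

\emph{Step 2: the cuts leave enough signal.} Measure subsets of $B$ by $\EE_B$. The set where $R/4\le\ip{v^*}x\le R/2$ has measure at least $LR/4$, and on it $\ip{v^*}z+\gamma\ge R/8$. The weight $W$ equals $1$ outside at most $\Lambda$ slabs $\{|\ip ux|\le2\Lambda^{-2}\}$ with $u\perp w$, each of measure at most $4U\Lambda^{-2}$. The set $\{g<\tau\}$ has measure at most $F(\tau)/b\le1/\Lambda$. So in every round,
\begin{equation}\label{eq:signal}
\Psi(W)\ge\tau\cdot\frac R8\Big(\frac{LR}4-\frac{4U+1}\Lambda\Big)\ge\frac\tau\Lambda.
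\end{equation}

\emph{Step 3: consequences of passing a test.} For any $V$ and $u$ we have $M(V)-2M(V^u)=\EE_B[Vy\pi_u]$. By Lemma~\ref{lem:aux},
\begin{equation}\label{eq:lin}
\big|\Lambda(M(V)-2M(V^u))-\ip u{G(V)}\big|\le\xi.
\end{equation}
The vector $u=\unit(\hat G(V))$ has $\ip u{G(V)}\ge\|G(V)\|-2\xi$. Therefore
\begin{equation}\label{eq:tilt}
\|G(V)\|\le\Lambda\big(M(V)-2M(\Tilt(V))\big)+3\xi.
\end{equation}
A weight $V$ that passes its test has $M(V)\ge-2\Lambda^{-7}m$. So once line~\ref{l:first} has passed, \eqref{eq:tilt} gives
\begin{equation}\label{eq:GW}
\|G(W)\|\le2\Lambda m.
\end{equation}
Then \eqref{eq:lin} gives $M(W^u)\le2m$ for every $u$. If $\Tilt(W^u)$ also passes, then \eqref{eq:tilt} gives $\|G(W^u)\|\le3\Lambda m$.

\emph{Step 4: the output after a failed test.} Suppose that a test fails on $V_0$. Let $V,V'$ be the weights at the end of its loop, and put $\mu:=-M(V)$. By Step 1, $\mu\ge-M(V_0)\ge0.9\Lambda^{-7}m$. The exit condition gives $M(V')\ge-2\mu-3\xi$, so $\|G(V)\|\le4\Lambda\mu$ by \eqref{eq:tilt}.

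We also have $\|G(W)\|\le2\Lambda(m+\mu)$. This follows from \eqref{eq:tilt} if the failed test is the one in line~\ref{l:first}, and from \eqref{eq:GW} otherwise. So the vector $\bar v:=\hat G(V)+\frac14\Lambda^{-7}\hat G(W)$ has norm at most $5\Lambda\mu$. By \eqref{eq:id} and \eqref{eq:signal},
\[
\ip{v^*}{\bar v}\ge\gamma\mu+\frac{\Lambda^{-7}}4\Big(\frac\tau\Lambda-2\gamma m\Big)-2\xi
\ge\gamma\Big(\mu-\frac{\Lambda^{-7}m}2\Big)\ge\frac{\gamma\mu}3.
\]
Together with \eqref{eq:gamma}, this gives $\ip{v^*}{\unit(\bar v)}\ge\gamma/(15\Lambda)\ge\Lambda^{-8}\cos\phi$.

\emph{Step 5: the power method.} Write $H=H(W)$. We show that if line~\ref{l:last} is reached, then
\begin{equation}\label{eq:eig}
\lambda_{\min}(H)>\Lambda^{-4}m/10.
\end{equation}
Consider any execution of line~\ref{l:power}. Both tests in line~\ref{l:tests} have passed, and line~\ref{l:cut} has made no cut. The identity $\Lambda^2\pi_u^2=\Lambda^{-4}\cut_u+\Lambda^2\far_u$ and Lemma~\ref{lem:aux} give
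\[
u^\top Hu\ge\Lambda^{-4}\Big(\frac m2-\xi\Big)-2\Lambda^{-5}m-\xi\ge0.45\Lambda^{-4}m.
\]
By Lemma~\ref{lem:aux} again, the vector $\Lambda(G(W)-2G(W^u))=\EE_B[Wy\Lambda\pi_uz]$ is within $\xi/d$ of $Hu$. Hence
\[
\|\Delta-Hu\|\le4\Lambda\xi,\qquad|\ip e{\Delta-Hu}|\le4\Lambda\xi/\sqrt d.
\]
In particular, $\ip u\Delta\ge0.4\Lambda^{-4}m$. By Step 3, $\|\Delta\|\le9\Lambda^2m$. So $u':=u-\Lambda^{-9}\Delta/m$ satisfies
\[
\|u'\|^2\le1-0.8\Lambda^{-13}+81\Lambda^{-14},\qquad\text{and thus}\qquad\|u'\|\le1-\Lambda^{-13}/3.
\]
Suppose that \eqref{eq:eig} is false. Choose a trial of the last round, and the sign of $e$, so that $\ip eu\ge1/(4\sqrt d)$ at the start of the trial. As long as this inequality holds,
\[
\ip e{u'}\ge\Big(1-\frac{\Lambda^{-13}}{10}\Big)\ip eu-\frac{4\Lambda^{-17}}{\sqrt d}\ge\Big(1-\frac{\Lambda^{-13}}8\Big)\ip eu.
\]
So each step, after normalization, multiplies $\ip eu$ by at least $1+\Lambda^{-13}/5$. After $\Lambda^{14}$ steps we would have $\ip eu\ge\exp(\Lambda/10)/(4\sqrt d)>1$, which is impossible. This proves \eqref{eq:eig}.

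\emph{Step 6: the output at line~\ref{l:small} or line~\ref{l:last}.} We claim that $\Psi(W)\ge\Lambda^{-5}m/11$ in both cases. At line~\ref{l:small} we have $m=\tau$, and the claim follows from \eqref{eq:signal}. At line~\ref{l:last}, put $t=\ip{v^*}z$. Using $t^2=(t+\gamma)(t-\gamma)+\gamma^2$, and Lemma~\ref{lem:aux} on the event $t>\Lambda$,
\[
(v^*)^\top Hv^*=\EE_B\big[Wg\,|t+\gamma|\,(t-\gamma)\big]+\gamma^2M(W)\le\Lambda\Psi(W)+\xi+2\gamma^2m.
\]
The claim now follows from \eqref{eq:eig} and \eqref{eq:gamma}. By \eqref{eq:id},
\[
\ip{v^*}{\hat G(W)}\ge\frac{\Lambda^{-5}m}{11}-8\Lambda^{-6}m-\xi\ge\frac{\Lambda^{-5}m}{12}.
\]
By \eqref{eq:GW}, $\|\hat G(W)\|\le3\Lambda m$. So the output has inner product at least $\Lambda^{-6}/36\ge\Lambda^{-8}$ with $v^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We may assume $F(\tau)\le\frac\pi2\Lambda^{-7}$, since otherwise no epoch qualifies. The qualifying epochs come first. We show by induction that each of them starts with
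\begin{equation}\label{eq:inv}
\phi\le\rho\qquad\text{and}\qquad\cos\phi\ge e^{-\Lambda\rho^2}.
\end{equation}

The event $R/4\le\ip{w^*}x\le R/2$ has probability at least $LR^2/4$. Hence
\[
\ip{w^*}{\EE[yx]}=\EE[g\,|\ip{w^*}x|]\ge\tau\cdot\frac R4\Big(\frac{LR^2}4-F(\tau)\Big)\ge\frac{\tau LR^3}{32}.
\]
The tail bound gives $\|\EE[yx]\|\le3\beta$. By Bernstein's inequality for subexponential variables, applied to each coordinate, the average of $y_ix_i$ in line~\ref{l:init} is w.h.p.\ within $\tau/\Lambda$ of $\EE[yx]$. So the initial vector has $\cos\phi\ge\tau/\Lambda\ge e^{-\Lambda}$, and \eqref{eq:inv} holds for $\rho=\frac\pi2$.

Now assume \eqref{eq:inv}, and put $s=\rho\Lambda^{-9}$. Consider an update made at an angle $\phi\in[\frac\rho4,\rho]$ with $\phi<\frac\pi2$. Then $\sin\phi\ge\rho/7$. By Lemma~\ref{lem:dir}, the new angle $\phi'$ satisfies
\[
\cos\phi'=\frac{\cos\phi+s\ip v{v^*}\sin\phi}{\sqrt{1+s^2}}\ge\frac{1+s^2\Lambda/7}{\sqrt{1+s^2}}\cos\phi\ge e^{s^2}\cos\phi.
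\]
Since $\Lambda^{19}s^2=\Lambda\rho^2$, some iterate of the epoch has $\phi<\rho/4$. From then on $\phi\le\rho/2$, because every update rotates $w$ by at most $s\le\rho/4$, and an update made at $\phi\ge\rho/4$ decreases the angle.

The last iterate is thus within angle $3\rho/2$ of $w_{\rm old}$, so line~\ref{l:guard} leaves it unchanged. As $\cos\phi\ge e^{-\phi^2}$ on $[0,\frac\pi4]$, condition \eqref{eq:inv} holds for the next epoch.
\end{proof}

\subsection{Lemmas for the lower bound}

Here we use the notation of Section~\ref{sec:lower}.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
\emph{The marginal.} The marginal of $D_0$ is centered and log-concave, with covariance between $I/3$ and $I$. The same is true of its projections. In dimension at most two, an isotropic log-concave density is bounded above, is bounded below near the origin, and has exponential tails, all with absolute constants \citep{LV07}. So the marginal of $D_0$ is well-behaved, and the mixture inherits its density lower bound up to a factor of $2$.

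Under $D_1$, the projection of $x'$ onto a plane has a covariance matrix with determinant at least $\ell^{-8}\omega^2$. So $D_1$ contributes at most $\epsilon\ell\cdot\ell^4/(2\pi\omega)\le1$ to any two-dimensional density. The $\zeta_i$ are independent, bounded and centered, so all one-dimensional projections under $D_1$ are subgaussian with an absolute constant.

\emph{The labels of $D_0$.} Let $\varphi(t)=\PP(|N(0,1)|\le|t|)\sign t$. This function is odd and increasing, and $t/2\le\varphi(t)\le t$ on $[0,1]$. A weak example has
\[
\EE[y\mid x]=\tfrac12\big(\varphi(\lambda s(x))+\tfrac\lambda4\sq(f(x))\big),\qquad|s(x)-f(x)|\le\tfrac18.
\]
If $0<f(x)<1$, this mean is at least $\frac12(-\frac\lambda8+\frac\lambda4)=\frac\lambda{16}$. If $f(x)\ge1$, it is at least $\frac12(\frac{7\lambda}{16}-\frac\lambda4)\ge\frac\lambda{16}$. By symmetry, $\EE[yh^*(x)\mid x]\ge\lambda/16$ almost surely under $D_0$.

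\emph{The labels of $D_1$.} Here $f(x)=\frac1{8k}(k-\frac23-\sum_{i\in S}\zeta_i)+f(x')$. The first term has sign $\chi_S(\zeta)$ and size at least $\frac1{12k}$. The second is a centered Gaussian with variance at most $4\ell^{-2}$. Also, $x_0/\omega$ is Gaussian with mean in $[0,\frac18]$ and variance $\ell^{-4}$. So exceptional examples have negligible probability, and all other examples have $h^*(x)=\chi_S(\zeta)$. The product $\prod_{i\in S}\zeta_i$ equals $1$ if $\chi_S(\zeta)=-1$, and is at most $\frac19$ otherwise. By \eqref{eq:parity}, $\EE[yh^*(x)\mid\zeta,x']\ge\nu/6$ in all cases.

\emph{The noise condition.} For large $n$ we have $\nu/6\ge\lambda/16$, so the mixture has $g\ge\lambda/16$ almost surely. It has $g=1$ outside the set $\{|x_0|\le\omega\ell^2\}$, whose probability is at most $\omega\ell^2+\epsilon\ell\le2\epsilon\ell^7=(\lambda/32)^{1/\kappa}$. Thus $\PP(g/2\le t)$ is zero for $t<\lambda/32$, and at most $t^{1/\kappa}$ for $\lambda/32\le t<\frac12$. At $t=\frac12$ we have $2^{1/\kappa}t^{1/\kappa}=1$. So TNC holds.

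Finally, $h^*$ is optimal on both components, so the excess error of $h$ is at least $\epsilon\ell\cdot\frac\nu6\,\PP_1(h\ne h^*)$. Adding the probability of an exceptional example gives \eqref{eq:decode}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We may assume that the algorithm is deterministic. Let $i_j$ be the $j$th index it picks, and let $\Gamma_j$ be the Gram matrix of $a_{i_1},\ldots,a_{i_j}$.

\emph{Step 1: one noisy copy of $r$ simulates all the $Y_i$.} Let $\bar r=r+r'$, where $r'\sim N(0,I)$ is independent of $r$. In either experiment, suppose that we instead answer
\[
Y_{i_j}=\lambda(c_{i_j}+\ip{a_{i_j}}{\bar r})+\varepsilon_j,
\]
where $\varepsilon_j$ is drawn from the conditional law of the last coordinate of $N(0,I-\lambda^2\Gamma_j)$, given that the earlier coordinates are $\varepsilon_1,\ldots,\varepsilon_{j-1}$. This covariance matrix is positive definite by hypothesis.

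We check that the law of the view given $r$ is unchanged. A complete view determines $i_1,\ldots,i_q$. Given $r$ and $r'$, its density is a product of two factors. One is the probability of its signs, which does not involve $r'$. The other is the density of $N(0,I-\lambda^2\Gamma_q)$ at $(Y_{i_j}-\lambda c_{i_j}-\lambda\ip{a_{i_j}}{r+r'})_{j\le q}$. Integrating over $r'$ with the view held fixed convolves this density with $N(0,\lambda^2\Gamma_q)$. The result is the density of $N(0,I)$ at $(Y_{i_j}-\lambda c_{i_j}-\lambda\ip{a_{i_j}}r)_{j\le q}$, as in the original experiment.

Now condition on $\bar r$ and on the independent random seeds used to draw the $\varepsilon_j$. Then $r\sim N(\bar r/2,I/2)$, and the view is a function of the sequence $\mathsf Z=(\mathsf Z_1,\ldots,\mathsf Z_q)$ of observed signs. The index $i_j$ depends only on $\mathsf Z_1,\ldots,\mathsf Z_{j-1}$. In the unbiased experiment, $\mathsf Z$ is uniform. In the other, its density with respect to the uniform law is
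\[
\EE_r\prod_{j=1}^q(1+X_j)=1+\sum_{t=1}^q\EE_rE_t,\qquad X_j:=\frac\lambda4\,\mathsf Z_j\sq(c'_{i_j}+\ip{a_{i_j}}r),
\]
where $E_t$ is the $t$th elementary symmetric polynomial in $X_1,\ldots,X_q$. So the total variation distance is at most $\sum_{t\ge1}\EE_{\mathsf Z}|\EE_rE_t|$, with $\mathsf Z$ uniform and independent of $r$.

\emph{Step 2: the terms with $t\le p$.} Let $T\sim N(0,\ell^2/8)$. The Fourier series of $\sq$ shows that, for every real $a$ and large $n$,
\[
|\EE\sq(a+T)|\le\frac4\pi\sum_{j\ge1\text{ odd}}\frac1j\,e^{-\pi^2j^2\ell^2/16}\le e^{-\ell^2/2}.
\]
Fix $\mathsf Z$, which fixes all the indices, and choose $t\le p$ of them. The corresponding variables $\ip{a_i}r$ are jointly Gaussian with covariance $\succeq\ell^2I/8$. They are therefore distributed as $t$ independent copies of $T$ plus an independent vector. Conditioning on that vector shows that the product of their square waves has expectation of size at most $e^{-t\ell^2/2}$. Hence
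\[
\sum_{1\le t\le p}|\EE_rE_t|\le\sum_{t\ge1}\binom qte^{-t\ell^2/2}=(1+e^{-\ell^2/2})^q-1.
\]

\emph{Step 3: the terms with $t>p$.} Fix $r$. Under uniform $\mathsf Z$, the $X_j$ are martingale differences bounded by $\lambda/4$. For complex $v$ with $|v|=2$, successive conditioning gives
\[
\EE_{\mathsf Z}\Big|\prod_{j=1}^q(1+vX_j)\Big|^2\le(1+\lambda^2/4)^q\le e^{q\lambda^2/4}.
\]
Since $E_t$ is the coefficient of $v^t$ in this product, Cauchy's integral formula gives $\EE_{\mathsf Z}|E_t|\le2^{-t}e^{q\lambda^2/8}$. These terms sum to at most $2^{-p}e^{q\lambda^2/8}$.

Adding the two bounds proves the inequality. The total is $o(1)$, because $q$ is polynomial in $n$, $q\lambda^2\le n/\ell^4$ and $p\ge n/\ell^2$.
\end{proof}

\section{An auxiliary lemma}

\begin{lemma}\label{lem:aux}
Let $D_X$ be well-behaved and let $w$ be a unit vector.
\begin{enumerate}
\item For every interval $I$ of length $t\ge\epsilon\Lambda^{-10}$, we have $\PP(\ip wx\in I)\le\Lambda t$.
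\item Let $b,B,z$ be as in Section 4.1, with $\epsilon\Lambda^{-4}<\rho\le\frac\pi2$. For all unit vectors $u,u'\perp w$,
\[
\EE_B\big[(1+|\ip uz|)(1+|\ip{u'}z|)\,\ind(|\ip uz|>\Lambda)\big]\le\frac\xi{2d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is trivial for $t\ge1$. Otherwise take a unit vector $u\perp w$, and split according to whether $|\ip ux|\le\beta\ln(e/t)$. The density bound and the tail bound give $\PP(\ip wx\in I)\le2U\beta t\ln(e/t)+t\le\Lambda t$.

For the second claim, recall that $|\ip uz|\le|\ip ux|$ on $B$, and likewise for $u'$. The tail bound makes all fourth moments $\EE\ip ux^4$ at most a constant. By the Cauchy--Schwarz inequality, the left side is $O(b^{-1}e^{-\Lambda/(2\beta)})$. This is at most $\xi/(2d)$, since $b\ge\epsilon\Lambda^{-10}$ and $C_0$ is large.
\end{proof}

\end{document}
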